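# Strong Representations for LAD Estimators in Fixed Designs with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Summary.** Let \(Y_i=z_i\beta+e_i\), \(i=1,\dots,n\), be a linear model with \(p\) non-random regressors and largest leverage \(d_n^2\). For fixed \(p\), Babu (1989) proved a Bahadur representation of the least absolute deviation (LAD) estimate, with almost sure error \(O(d_n^{1/2}(\log n)^{3/4})\), assuming \(d_n(\log n)^{1/2}\to0\). We obtain the same error for each standardized contrast, under the same leverage hypothesis, when \(p\) grows with \(n\). We assume that the errors are i.i.d. with median zero and a density that is positive, symmetric and twice continuously differentiable near zero, and that the design satisfies a deterministic non-lattice inequality. For such designs with \(d_n^2=O(p/n)\), every contrast of the LAD estimate is asymptotically normal when \(p=o(n/\log n)\). The inequality is verified for a class of dependent regressors. An example shows that without it the conclusion can fail once \(p^2/n\to\infty\).

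## 1. Introduction

We study the model
\[
Y_i=z_i\beta+e_i,\qquad i=1,\dots,n, \tag{1}
\]
in which the \(z_i\) are known row vectors of length \(p\) and the errors \(e_i\) are independent with distribution function \(F\). Both \(p\) and the design may depend on \(n\). An LAD estimate \(\bar\beta\) is any minimizer of \(\sum|Y_i-z_i\beta|\).

Bahadur (1966) showed that a sample median is, up to a small remainder, an average of signs, and Kiefer (1967) found the exact order of the remainder. Babu (1989) extended the representation to (1) with fixed \(p\); see also Arcones (1996) and He and Shao (1996). Babu's hypothesis and error term involve the design only through its largest leverage \(d_n^2\). His proof covers a ball in \(\mathbb R^p\) by small cells, so its constants depend on \(p\). We ask whether the statement survives when \(p\) is large. The question is close to a suggestion of Huber (1981, Chap. 7; see also Huber 1973) that, under symmetry, small leverage alone might make robust regression estimates asymptotically normal.

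Growing \(p\) was treated for smooth loss functions by Portnoy (1985) and Mammen (1989). For LAD and quantile regression, see Welsh (1989), He and Shao (2000), Belloni et al. (2019) and Pan and Zhou (2021). The normal approximations in the latter group need \(p\) of smaller order than \(n^{1/2}\), typically \(p^3/n\to0\) up to logarithms. He et al. (2023) reach \(p^{8/3}/n\to0\) by smoothing the loss. For \(p\) proportional to \(n\), El Karoui et al. (2013) study Gaussian and elliptical designs. Lei et al. (2018) allow fixed designs in that regime, but need a smooth, strongly convex loss.

We show that, for errors with a smooth symmetric density near zero, Babu's representation holds contrast by contrast for growing \(p\), provided the design satisfies an inequality of Cramér's type (Theorem 1). The estimate is not smoothed or corrected, and the design is deterministic. Section 4 verifies the inequality for a class of dependent regressors. It also gives a one-way layout with one extra observation in which normality fails, although the errors are normal and Babu's leverage hypothesis holds.

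## 2. Main Result

Let \(S_n=\sum z_i'z_i\) be nonsingular. Following Babu (1989), put
\[
x_i=z_iS_n^{-1/2},\qquad \hat\beta=S_n^{1/2}(\bar\beta-\beta),\qquad d_n=\max_i\|x_i\|,\qquad \delta_n=d_n(\log n)^{1/2}.
\]
Then \(\hat\beta\) minimizes \(\sum|e_i-x_i\beta|\) over \(\beta\in\mathbb R^p\), and
\[
\sum_{i=1}^n x_i'x_i=I_p,\qquad d_n^2\ge p/n. \tag{2}
\]

We assume throughout that \(F(0)=1/2\) and that, in a neighbourhood of zero, \(F\) has an even, twice continuously differentiable density \(f\) with \(f(0)>0\). Outside this neighbourhood \(F\) is arbitrary.

Call the sequence of designs *non-lattice* if there are constants \(0<\kappa<1\) and \(q\), orthogonal projections \(\Pi_n\) of rank at most \(q\), and numbers \(N_n\) with \(N_n/(p\log n)\to\infty\), such that for all large \(n\)
\[
\sum_{i=1}^n\sin^2(x_i\theta)+\delta_n\|\Pi_n\theta\|^2\ \ge\ \kappa\min(\|\theta\|^2,N_n)\qquad\text{whenever }\|\theta\|\le n^2. \tag{3}
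\]
Roughly, a long vector of fitted values must not lie close to \(\pi\mathbb Z^n\). The projection exempts a bounded number of directions, such as those of an intercept and a few dummy variables.

For a unit vector \(a\in\mathbb R^p\) let
\[
R_n(a)=\sup\Big|2f(0)\,a'\hat\beta-\sum_{i=1}^n (x_ia)\operatorname{sign}e_i\Big|,
\]
where the supremum is over all minimizers \(\hat\beta\).

**Theorem 1.** *Suppose that \(\delta_n\to0\) and that the designs are non-lattice. For every \(b>0\) there is a constant \(C\), depending only on \(b,F,\kappa,q\), such that for all large \(n\), all unit vectors \(a\) and all \(1\le\lambda\le b\log n\),*
\[
P\big(R_n(a)>C(\delta_n\lambda)^{1/2}\big)\le Ce^{-\lambda}. \tag{4}
\]

**Corollary.** *Assume the conditions of Theorem 1.*

(i) *If \(A_n\) are non-random sets of \(n^{O(1)}\) unit vectors, then with probability 1*
\[
\max_{a\in A_n}R_n(a)=O\big(d_n^{1/2}(\log n)^{3/4}\big).
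\]

(ii) *For any non-zero \(c_n\in\mathbb R^p\), the variable \(2f(0)\,c_n'(\bar\beta-\beta)/(c_n'S_n^{-1}c_n)^{1/2}\) converges in law to \(N(0,1)\).*

(iii) *With probability 1, \(\max_i|z_i(\bar\beta-\beta)|=O(\delta_n)\).*

Part (i) follows from (4) and the Borel–Cantelli lemma. Part (ii) follows from (4) and Lindeberg's theorem, since \(|x_ia|\le d_n\). For (iii), apply (i) and Hoeffding's inequality to the vectors \(x_i'/\|x_i\|\) with \(x_i\neq0\).

For bounded \(p\), (3) holds automatically with \(\Pi_n=I_p\), \(\kappa=1/2\) and \(N_n=\delta_n/d_n^2\): use the first term if \(\|\theta\|\le1/d_n\) and the second otherwise. So (i) contains Babu's theorem for the present class of errors. By Kiefer's result for the median, the power \(d_n^{1/2}\) cannot be improved in general.

If \(d_n^2=O(p/n)\), the hypothesis \(\delta_n\to0\) reads \(p=o(n/\log n)\). Condition (3) cannot be omitted (Theorem 3), but we do not claim that it is necessary. It typically fails when many regressors are discrete, and for local bases such as splines when \(p\) exceeds \(n^{1/2}\).

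## 3. Proof of Theorem 1

We add a small Gaussian linear term to the criterion and write the law of the perturbed estimate as a Gaussian integral with a complex integrand. The integrand oscillates too much to be estimated by its modulus. We remove the oscillation by giving Brownian motion a complex adapted drift. Finally, convexity removes the perturbation.

The starting formula is a variant of the exact density of Koenker and Bassett (1978), which Portnoy (2012) expanded for fixed \(p\). Random linear perturbations of a criterion appear, for another purpose, in Chaudhuri et al. (2011). The drift is a complex analogue of the optimal control of Boué and Dupuis (1998). Complex dynamics were used for oscillatory integrals by Parisi (1983) and by Sjöstrand and Wang (1999). For positive integrands in high dimension, see Katsevich and Katsevich (2026).

By scale equivariance we take \(2f(0)=1\). We may assume \(N=N_n\le n\). Fix \(b\), and let \(K\ge\max(200,b)\) be a sufficiently large constant depending on \(b,F,\kappa\). Put
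\[
h=d_n^2,\qquad \delta=K\delta_n,\qquad \rho_0=K(p\log n)^{1/2},\qquad \rho=(\rho_0N^{1/2})^{1/2}.
\]
Then \(\delta\to0\), \(h=o(\delta^2)\), \(\rho_0=o(\rho)\) and \(\rho^2=o(N)\). All statements below are for large \(n\). The positive constants \(c,C\) do not depend on \(n\), \(p\) or \(a\). We write \(\iota=\sqrt{-1}\), and a dot denotes the bilinear product, without conjugation. The matrix with rows \(x_i\), \(i\in B\), is denoted by \(X_B\).

Let \(\Pi\) be an orthogonal projection of rank at most \(q+1\) whose range contains that of \(\Pi_n\). Let \(\xi\) be \(N(0,\Gamma)\), independent of all other variables, where
\[
\Gamma=\delta\Pi+n^{-2}(I_p-\Pi).
\]
By (3),
\[
\sum\sin^2(x_i\theta)+\theta'\Gamma\theta\ge\kappa\min(\|\theta\|^2,N)\qquad\text{for all }\theta\in\mathbb R^p. \tag{5}
\]
For any set \(S\) of indices, \(\sum\sin^2(x_i\theta)\le|S|+\|\theta\|^2-\|X_S\theta\|^2\). Taking \(\|\theta\|^2=N\) in (3) therefore gives
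\[
\|X_S\|^2\le1-\kappa/2\qquad\text{if }|S|\le\kappa N/4. \tag{6}
\]

It is convenient to give the errors logistic tails. Fix a smooth even function \(\psi\) that equals 1 on \([-2,2]\) and vanishes outside \([-3,3]\). Put
\[
r(v)=\psi(v/\delta)\{\operatorname{artanh}(2F(v)-1)-v\},\qquad F^*(v)=\tfrac12\{1+\tanh(v+r(v))\},
\]
with \(r(v)=0\) for \(|v|>3\delta\). The function \(r\) is odd, and
\[
|r^{(j)}(v)|\le C\min(|v|,\delta)^{3-j},\qquad 0\le j\le3. \tag{7}
\]
So \(F^*\) is a symmetric distribution function, with density \(f^*\) say, which agrees with \(F\) on \([-2\delta,2\delta]\). By the quantile coupling we obtain i.i.d. variables \(e_i^*\) with law \(F^*\) such that \(e_i\) and \(e_i^*\) either coincide or lie on the same side of \((-2\delta,2\delta)\). Let
\[
L(\beta)=\sum|e_i-x_i\beta|,\qquad L^*(\beta)=\sum|e_i^*-x_i\beta|-\xi'\beta .
\]

**Lemma 1.** *With probability at least \(1-n^{-b}\), both \(L\) and \(L^*\) attain their minima, and all their minimizers lie in \(\|\beta\|<\rho_0\).*

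*Proof.* For either error law, \(E(|e-v|-|e|)\ge c\min(v^2,1)\ge c\sin^2v\). By (3), the sum \(\sum(|e_i-x_i\beta|-|e_i|)\) has mean at least \(c_1\rho_0^2\) on \(\|\beta\|=\rho_0\), with \(c_1\) independent of \(K\).

Let \(D\) be the largest absolute deviation of this sum from its mean on that sphere. We use symmetrization with random signs \(\epsilon_i\), the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) and a \(\frac12\)-net of the unit sphere. They give, for \(t>0\),
\[
Ee^{tD}\le E\exp\Big(4t\rho_0\Big\|\sum\epsilon_ix_i\Big\|\Big)\le5^p\exp(32t^2\rho_0^2).
\]
The last bound also holds for \(\rho_0\|\xi\|\) in place of \(D\), since \(\Gamma\le I_p\). If \(K\) is large, then with the stated probability each criterion is larger on the whole sphere than at 0. Convexity completes the proof. ∎

Call a set \(B\) of \(p\) indices *optimal* if \(X_B\) is invertible and, with \(\tilde\beta=X_B^{-1}e_B^*\), there are numbers \(s_i\) such that
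\[
\sum s_ix_i'+\xi=0,\qquad s_i=\operatorname{sign}(e_i^*-x_i\tilde\beta)\ \ (i\notin B),\qquad |s_i|\le1\ \ (i\in B). \tag{8}
\]
The \(e_i^*\) and \(\xi\) have densities. Hence, almost surely, an optimal \(B\) is exactly the set of zero residuals at \(\tilde\beta\), and \(|s_i|<1\) on \(B\). Then 0 is interior to the subdifferential of \(L^*\) at \(\tilde\beta\), so \(\tilde\beta\) is the only minimizer and \(B\) the only optimal set. Conversely, suppose the set of minimizers is non-empty and bounded. At an extreme point of it the rows with zero residual span \(\mathbb R^p\), so an optimal set exists almost surely.

Let \(\mathcal A\) be the event that an optimal set exists and \(\|\tilde\beta\|\le\rho_0\). By Lemma 1, \(P(\mathcal A)\ge1-n^{-b}\). Fix a unit vector \(a\), put \(\chi(v)=\max(-1,\min(1,v/\delta))\), and define on \(\mathcal A\)
\[
T=\sum(x_ia)\{\chi(e_i^*)-s_i-x_i\tilde\beta\}=\sum(x_ia)\chi(e_i^*)+a'\xi-a'\tilde\beta. \tag{9}
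\]
From now on \(\mu\) is real with \(\delta\mu^2\le b\log n\), and \(t_i=\mu\,x_ia\). Thus \(\sum t_i^2=\mu^2\) and \(t_i^2\le\delta\).

For \(y=(v,w)\in\mathbb R\times\mathbb C\) write \(|y|^2=v^2+|w|^2\). For \(t^2\le\delta\) define
\[
g_t(y)=e^{(v^2-w^2)/2}\,E\exp\{(v+w)s+t(\chi(e_1^*)-s-v)\},\qquad s=\operatorname{sign}(e_1^*-v),
\]
\[
l_t(y)=e^{(v^2-w^2)/2}f^*(v)\int_{-1}^1\exp\{(v+w)s+t(\chi(v)-s-v)\}\,ds .
\]
Both functions are entire in \(w\) and commute with complex conjugation. By the symmetry of \(F^*\), both are unchanged when \((t,y)\) is replaced by \((-t,-y)\).

For \(Z=(\beta,\omega)\in\mathbb R^p\times\mathbb C^p\) put \(y_i=(x_i\beta,x_i\omega)\) and \(\mathbf y=(y_1,\dots,y_n)\). By (2), the map \(Z\mapsto\mathbf y\) is an isometry. Let
\[
\Phi_\mu(Z)=e^{(\beta+\omega)\cdot\Gamma(\beta+\omega)/2}\sum_{|B|=p}(\det X_B)^2\prod_{i\in B}l_{t_i}(y_i)\prod_{i\notin B}g_{t_i}(y_i). \tag{10}
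\]

**Lemma 2.** *Let \(\varphi\) be bounded and measurable, and vanish outside \(\|\beta\|\le\rho_0\). If \(\beta\) and \(\theta\) are independent \(N(0,I_p)\) vectors, then*
\[
E[\varphi(\tilde\beta)e^{\mu T};\mathcal A]=E[\varphi(\beta)\Phi_\mu(\beta,\iota\theta)].
\]

*Proof.* Split the left side according to the optimal set \(B\). Given the errors outside \(B\), change variables from \(e_B^*\) to \(\beta=X_B^{-1}e_B^*\), and then from \(\xi\) to \((s_i)_{i\in B}\) by (8). Each change has Jacobian \(|\det X_B|\). By Fourier inversion and a shift of contour, the density of \(\xi\) at \(-\sum s_ix_i'\) is
\[
(2\pi)^{-p}\int_{\mathbb R^p}\exp\Big(\sum s_ix_i\zeta+\tfrac12\zeta\cdot\Gamma\zeta\Big)d\theta,\qquad\zeta=\beta+\iota\theta .
\]
All integrals converge absolutely, and the integrand factorizes over \(i\). Integrate out \(s_i\) for \(i\in B\) and \(e_i^*\) for \(i\notin B\). The factors \(e^{(v^2-w^2)/2}\) in (10) multiply to \(e^{(\|\beta\|^2+\|\theta\|^2)/2}\), which cancels the Gaussian weight on the right side. ∎

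**Lemma 3.** *Put \(k_t=l_t/g_t\). The following bounds hold uniformly in \(t^2\le\delta\).*

(a) *For \(|y|\le c\), both \(g_t\) and \(k_t\) are within \(1/2\) of 1. In this region:*

- *the derivatives of \(\log g_0\) of order \(j\le2\) are \(O(|y|^{4-j})\), and those of \(k_0\) are bounded;*
- *\(\partial_t^2\log g_t\) and the gradient of \(\partial_t\log g_t|_{t=0}\) are \(O(|y|+\delta)\);*
- *\(\partial_tk_t\) and \(\partial_t^2k_t\) are bounded, and \(\partial_tk_t|_{t=0}\) has Lipschitz constant \(O(1/\delta)\).*

(b) *For each \(\eta>0\) there are \(c_\eta,C_\eta>0\) such that \(|\log g_t(y)|\le\eta|y|^2+C_\eta\delta t^2\) for \(|y|\le c_\eta\).*

(c) *For all \(y=(v,\sigma+\iota\vartheta)\), both \(|g_t(y)|\) and \(|l_t(y)|/C\) are bounded by each of*
\[
\exp\{\tfrac12|y|^2+C\delta^{1/2}(1+|y|)\},\qquad \exp\{\tfrac12\vartheta^2-c\sin^2\vartheta+C(v^2+\sigma^2+\delta t^2)\}.
\]

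*Proof.* The definition of \(F^*\) gives
\[
g_0(y)=e^{(v^2-w^2)/2}\frac{\cosh(w-r(v))}{\cosh(v+r(v))},\qquad f^*(v)=\frac{1+r'(v)}{2\cosh^2(v+r(v))}. \tag{11}
\]
The assertions in (a) about \(g_0\) and \(k_t\) follow by differentiation, using (7) and \(|\chi'|\le1/\delta\).

The variable \(\chi(e_1^*)-s\) is bounded, and vanishes outside an event of probability \(O(|v|+\delta)\). This bounds \(\partial_t^2\log g_t\). Next, with \(\zeta=v+w\) and \(J(v,\zeta)=E(\chi(e_1^*)-s)e^{\zeta s}\),
\[
\partial_t\log g_t|_{t=0}=J(v,\zeta)/Ee^{\zeta s}-v .
\]
Here \(J\) and \(\partial_\zeta J\) are \(O(|v|+\delta)\), while
\[
\partial_vJ=f^*(v)\{(1-\chi(v))e^{\zeta}+(1+\chi(v))e^{-\zeta}\}=1+O(|y|).
\]
This completes (a).

Since \(J(0,0)=0\), Taylor's formula gives
\[
|\log g_t(y)|\le C\{|y|^4+(|t||y|+t^2)(|y|+\delta)\}.
\]
Part (b) follows from \(t^2\le\delta\) and the arithmetic–geometric mean inequality.

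The factor containing \(t\) in \(g_t\) or \(l_t\) is at most \(e^{|t|(2+|v|)}\). The first bound in (c) then follows from (7), (11), \(\cosh\sigma\le e^{\sigma^2/2}\) and \(\cosh(v+\sigma)\le2\cosh v\cosh\sigma\).

For the second bound, note that \(|l_t(y)|\le e^{\vartheta^2/2}l_t(v,\sigma)\) and
\[
|g_t(y)|=e^{\vartheta^2/2}g_t(v,\sigma)(1-4\pi_+\pi_-\sin^2\vartheta)^{1/2}.
\]
Here \(\pi_\pm\) are the proportions of \(g_t(v,\sigma)\) contributed by \(s=\pm1\). They are bounded below when \(v^2+\sigma^2\le1\). Otherwise \(c\sin^2\vartheta\) is absorbed by \(C(v^2+\sigma^2)\). It remains to bound \(g_t\) and \(l_t\) at the real point \((v,\sigma)\) by (b) and the first bound. ∎

Let \(\Delta(Z)\) be the distance from \(Z\) to the set
\[
\mathcal Z=\{Z:\ \|Z\|\le\rho_0,\ \max_i|y_i|\le\delta/2\}.
\]
The next lemma extends \(\log\Phi_0\) beyond \(\mathcal Z\), with errors controlled by \(\Delta\).

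**Lemma 4.** *There are a number \(\varepsilon=O(\delta)\), complex functions \(H\) and \(\Psi\), and a map \(G=(G_1,G_2)\) into \(\mathbb C^p\times\mathbb C^p\), all defined on \(\mathbb R^p\times\mathbb C^p\), with the following properties.*

(a) *\(G\) and \(\Psi\) are odd and \(\varepsilon\)-Lipschitz. Further, \(G\) commutes with conjugation, \(\|G\|\le\varepsilon\rho\), \(\Phi_0=e^H\) on \(\mathcal Z\), and*
\[
|H(Z+V)-H(Z)-G(Z)\cdot V|\le\varepsilon\|V\|(\Delta(Z)+\|V\|). \tag{12}
\]

(b) *If \(\|Z\|\le\rho\), then*
\[
|\Phi_\mu(Z)|\le\exp\{\operatorname{Re}H(Z)+\mu\operatorname{Re}\Psi(Z)+C\delta\mu^2+\tfrac12(1-\kappa/4)\Delta(Z)^2\}.
\]

(c) *For every \(Z=(\beta,\alpha+\iota\theta)\),*
\[
|\Phi_\mu(Z)|\le\exp\Big\{\Big(\frac12-\frac1{4n^2}\Big)\|\theta\|^2-c\min(\|\theta\|^2,N)+C(p+\|\beta\|^2+\|\alpha\|^2+\delta\mu^2)\Big\}.
\]

*Proof.* (a) Let \(\mathcal Y\) be the convex set of all \(\mathbf y\in(\mathbb R\times\mathbb C)^n\) with \(\max|y_i|\le\delta\). Put \(Q(\mathbf y)=\zeta\cdot\Gamma\zeta/2\), where \(\zeta=\sum(v_i+w_i)x_i'\). On \(\mathcal Y\) define
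\[
A=\sum k_{t_i}(y_i)x_i'x_i,\qquad U_\mu(\mathbf y)=\sum\log g_{t_i}(y_i)+\operatorname{tr}\log A+Q(\mathbf y).
\]
The logarithm is defined because \(\|A-I_p\|\le1/2\). If \(\mathbf y\in\mathcal Y\) comes from \(Z\), the Cauchy–Binet formula gives \(\Phi_\mu(Z)=\exp U_\mu(\mathbf y)\).

Regard \(\operatorname{tr}\log A\) as a function of the \(n\) weights \(k_{t_i}(y_i)\). Its first derivatives are \(x_iA^{-1}x_i'\), of modulus at most \(2h\). Its second derivatives are \(-(x_iA^{-1}x_j')^2\). Since \(\sum_j|x_iA^{-1}x_j'|^2\le4h\), its Hessian has operator norm at most \(4h\). With Lemma 3(a), \(\|\Gamma\|\le\delta\) and \(\sum(x_ia)^2=1\), we obtain the following facts on \(\mathcal Y\):

- \(U_0\) is even, and \(\nabla U_0\) has Lipschitz constant \(O(\delta)\).
- Each first partial derivative of \(U_0-Q\) is \(O(\delta^3+h)=O(\delta^2)\).
- \(\dot U=\partial_\mu U_\mu|_{\mu=0}\) is odd, with Lipschitz constant \(O(\delta+h/\delta)=O(\delta)\).
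- \(|U_\mu-U_0-\mu\dot U|\le C\delta\mu^2\).

The gradient here consists of the real derivatives in the \(v_i\) and the complex derivatives in the \(w_i\).

Obtain \(\mathbf y^\circ\in\mathcal Y\) from \(\mathbf y\) by projecting each \(y_i\) onto the ball \(|y|\le\delta\), and then projecting the resulting vector onto the ball of radius \(\rho\). This map is odd and 1-Lipschitz, commutes with conjugation, and fixes the image of \(\mathcal Z\). Hence \(\|\mathbf y-\mathbf y^\circ\|\le2\Delta(Z)\). Set
\[
H(Z)=U_0(\mathbf y^\circ)+\nabla U_0(\mathbf y^\circ)\cdot(\mathbf y-\mathbf y^\circ),\qquad\Psi(Z)=\dot U(\mathbf y^\circ),
\]
\[
G_1(Z)=\sum x_i'\,\partial_{v_i}U_0(\mathbf y^\circ),\qquad G_2(Z)=\sum x_i'\,\partial_{w_i}U_0(\mathbf y^\circ).
\]
Only (12) remains to be checked. If \(\tilde{\mathbf y}\) corresponds to \(Z+V\), the difference in (12) equals
\[
\{U_0(\tilde{\mathbf y}^\circ)-U_0(\mathbf y^\circ)-\nabla U_0(\mathbf y^\circ)\cdot(\tilde{\mathbf y}^\circ-\mathbf y^\circ)\}+\{\nabla U_0(\tilde{\mathbf y}^\circ)-\nabla U_0(\mathbf y^\circ)\}\cdot(\tilde{\mathbf y}-\tilde{\mathbf y}^\circ).
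\]
The Lipschitz bound on \(\nabla U_0\) now gives (12).

(b) Here the second projection has no effect. Let \(S=\{i:|y_i|>\delta\}\), and evaluate \(A\) at \(\mathbf y^\circ\). Abbreviate \(g_i=g_{t_i}(y_i)\), \(l_i=l_{t_i}(y_i)\) and \(k_i^\circ=k_{t_i}(y_i^\circ)\). The sum in (10) is \(\det(\sum(l_i/g_i)x_i'x_i)\prod g_i\). Expanding the determinant about \(A\) turns it into
\[
\det A\ \prod_{i\notin S}g_i\ \sum_{J\subset S}\det(X_JA^{-1}X_J')\prod_{i\in J}(l_i-k_i^\circ g_i)\prod_{i\in S\setminus J}g_i .
\]
This polynomial identity remains true if some \(g_i\) vanishes. By Hadamard's inequality,
\[
|\det(X_JA^{-1}X_J')|\le\|A^{-1}\|^{|J|}\det(X_JX_J')\le(2h)^{|J|}.
\]
Therefore
\[
|\Phi_\mu(Z)|\le\big|e^{U_\mu(\mathbf y^\circ)+Q(\mathbf y)-Q(\mathbf y^\circ)}\big|\prod_{i\in S}\frac{(1+3h)|g_i|+2h|l_i|}{|g_{t_i}(y_i^\circ)|}. \tag{13}
\]
Comparing \(Z\) with the nearest point of \(\mathcal Z\), we find for every \(J\subset S\)
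\[
\sum_{i\in J}(|y_i|-\delta/2)^2\le\|X_J\|^2\Delta^2. \tag{14}
\]
In particular \(\sum_S|y_i|^2\le4\Delta^2\). By the facts listed in (a), the exponent in (13) is thus \(H+\mu\Psi+O(\delta\mu^2+\delta\Delta^2)\).

Take \(\eta=\kappa/200\) in Lemma 3(b). If \(\delta<|y_i|\le c_\eta\), the logarithm of the \(i\)th factor in (13) is at most \(3\eta|y_i|^2+C\delta t_i^2\), because \(h=o(\delta^2)\). If \(|y_i|>c_\eta\), it is at most \((\frac12+o(1))(|y_i|-\delta/2)^2\), by Lemma 3(c). There are at most \(\rho^2/c_\eta^2=o(N)\) indices of the second kind, so (6) applies to them. By (14), the logarithm of the product is at most
\[
\{12\eta+\tfrac12(1-\kappa/2)+o(1)\}\Delta^2+C\delta\mu^2 .
\]
This proves (b).

(c) Insert the second bound of Lemma 3(c) in (10). Then use \(\sum_B(\det X_B)^2=1\), (5) and \(\Gamma\ge n^{-2}I_p\). ∎

Let \(W_\tau\), \(0\le\tau\le2\), be standard Brownian motion in \(\mathbb R^p\). Let \(E_\tau\) denote conditional expectation given the path up to time \(\tau\). We define it for every path, by continuing the path with an independent Brownian motion. For a deterministic \(k\in L^2([0,2],\mathbb R^p)\) put
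\[
W^k_\tau=W_\tau+\int_0^\tau k,\qquad [k]=\min(\|k\|_{L^1},\|k\|_{L^2}).
\]
Call a functional \(V\) *\(\ell\)-Lipschitz* if \(\|V(W^k)-V(W)\|\le\ell[k]\) for all paths and all \(k\). For a real functional of this kind, Gaussian concentration (Borell 1975; Ledoux 2001) gives, for real \(t\) and \(x\geq 0\),
\[
Ee^{t(V-EV)}\le e^{t^2\ell^2/2},\qquad P(V>\operatorname{med}V+x)\le e^{-x^2/(2\ell^2)}. \tag{15}
\]

For a bounded adapted process \(u\) with values in \(\mathbb C^p\), real for \(\tau\le1\), write
\[
Z=(Z_1,Z_2)=\Big(W_1+\int_0^1u\,d\tau,\ \ \iota\Big(W_2-W_1+\int_1^2u\,d\tau\Big)\Big),
\]
\[
\mathcal E=\exp\Big(-\int_0^2u\cdot dW-\frac12\int_0^2u\cdot u\,d\tau\Big).
\]

**Lemma 5.** *The process \(u\) can be chosen so that \(\|u_\tau\|\le\varepsilon\rho\) and the following hold.*

(a) *\(Z\) is an odd, \((1+3\varepsilon)\)-Lipschitz functional of \(W\), and \(E\|Z\|\le2p^{1/2}\).*

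(b) *\(e^{H(Z)}\mathcal E=\gamma e^M\), where \(\gamma\) is a non-random complex number, \(M=\int_0^2m\cdot dW\), and \(\|m_\tau\|\le3\varepsilon E_\tau\Delta(Z)\).*

(c) *For \(\varphi\) as in Lemma 2,*
\[
E[\varphi(\tilde\beta)e^{\mu T};\mathcal A]=E[\varphi(Z_1)\Phi_\mu(Z)\mathcal E]. \tag{16}
\]

*Proof.* (a) Write \(G^\tau=G_1\) for \(\tau\le1\) and \(G^\tau=\iota G_2\) for \(\tau>1\). We solve
\[
u_\tau=E_\tau G^\tau(Z) \tag{17}
\]
by iteration from \(u=0\). Let \(W^-\) be the path whose increments after time 1 are those of \(W\) with the opposite sign. We claim that every iterate has these properties:

- \(u\) is odd in \(W\), and \(\|u_\tau\|\le\varepsilon\rho\);
- \(u_\tau\) is real for \(\tau\le1\), and \(u_\tau(W^-)=-\overline{u_\tau(W)}\) for \(\tau>1\);
- \(u_\tau\) is \(2\varepsilon\)-Lipschitz.

The first is inherited from \(G\). The second implies \(Z(W^-)=\overline{Z(W)}\), and so passes to the next iterate because \(G\) commutes with conjugation. The third makes \(Z\) a \((1+3\varepsilon)\)-Lipschitz functional. It passes to the next iterate because \(E_\tau\) does not increase Lipschitz constants.

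The iteration contracts the supremum norm by the factor \(\sqrt2\,\varepsilon\). Its limit solves (17) and has the same three properties. Finally, \(\|G(Z)\|\le\varepsilon\|Z\|\) gives \((1-\sqrt2\,\varepsilon)(E\|Z\|^2)^{1/2}\le(2p)^{1/2}\).

(b) We use the integration by parts argument of Bismut (1981). The functional \(V=H(Z)-\frac12\int u\cdot u\,d\tau\) is square integrable by (12). By Itô's representation theorem, there is an adapted \(m\) with
\[
V=EV+\int(u+m)\cdot dW.
\]
This gives the identity in (b) with \(\gamma=e^{EV}\).

To bound \(m\), let \(k\) vanish outside an interval \((\tau_1,\tau_2]\), and equal there a bounded real vector determined by the path up to \(\tau_1\). For \(t>0\) put \(\tilde u=u(W^{tk})-u(W)\). This process is adapted and uniformly \(O(t)\). By (12) and (a),
\[
V(W^{tk})-V(W)=t\int G^\tau(Z)\cdot k_\tau\,d\tau+\int(G^\tau(Z)-u_\tau)\cdot\tilde u_\tau\,d\tau+\Theta,
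\]
where \(|\Theta|\le2\varepsilon t\,\Delta(Z)\int\|k_\tau\|d\tau+O(t^2)\).

By (17), the first integral has mean \(E\int u\cdot k\,d\tau\) and the second has mean zero. On the other hand, the Cameron–Martin formula, applied conditionally at time \(\tau_1\), shows that the derivative of \(EV(W^{tk})\) at \(t=0\) is
\[
E\Big[V\int k\cdot dW\Big]=E\int(u+m)\cdot k\,d\tau.
\]
Hence
\[
\Big|E\int m\cdot k\,d\tau\Big|\le2\varepsilon\,E\int\|k_\tau\|\,E_\tau\Delta(Z)\,d\tau .
\]
By addition over disjoint intervals and approximation, this holds for every real adapted square integrable \(k\). So \(\|\operatorname{Re}m_\tau\|\) and \(\|\operatorname{Im}m_\tau\|\) are at most \(2\varepsilon E_\tau\Delta(Z)\) almost everywhere.

(c) On the right side of (16), replace \(u\) by \(\operatorname{Re}u+\zeta\operatorname{Im}u\), with \(\zeta\in\mathbb C\). This leaves \(Z_1\) unchanged. For real \(\zeta\), the identity follows from Lemma 2 and Girsanov's theorem.

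Now fix \(n\) and let \(\zeta\) range over a compact set. The supremum of \(|\mathcal E|\) has moments of all orders. By Lemma 4(c), the supremum of \(|\varphi(Z_1)\Phi_\mu(Z)|\) has a moment of some order greater than 1. The right side is therefore an entire function of \(\zeta\). It is constant on the real axis, so we may take \(\zeta=\iota\). ∎

**Lemma 6.** *We have*
\[
E[e^{\mu T};\mathcal A]\le Ce^{C\delta\mu^2},\qquad P\big(\mathcal A,\ \max_i|x_i\tilde\beta|>\delta\big)\le Cn^{-b}.
\]

*Proof.* We estimate (16) for \(0\le\varphi\le1\), and write \(\Delta=\Delta(Z)\).

First consider the event \(\|Z\|>\rho\). Since \(\|\operatorname{Re}Z_2\|\le\varepsilon\rho\), on this event we have \(\|\operatorname{Im}Z_2\|\ge\rho/2\) wherever \(\varphi(Z_1)\ne0\). Also \(|\mathcal E|\) is at most \(e^{\varepsilon^2\rho^2}\) times the Girsanov density for the drift \(\operatorname{Re}u\). Under that density \((Z_1,\operatorname{Im}Z_2)\) is standard normal. By Lemma 4(c), the contribution of this event is at most
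\[
(2n^2)^{p/2}\exp\{-c\rho^2+C(\rho_0^2+\varepsilon^2\rho^2)\}\le e^{-c\rho^2/2}. \tag{18}
\]
This is smaller than any power of \(n^{-1}\).

Each of the three real coordinates of \(y_i=(x_iZ_1,x_iZ_2)\) is odd and \(2d_n\)-Lipschitz. By (15), it exceeds \(\delta/4\) in modulus with probability at most \(2n^{-K^2/128}\). Applying (15) also to \(\|Z\|\), we get
\[
P(\Delta>0)\le n^{-K}. \tag{19}
\]
So \(\Delta\) is a \((1+3\varepsilon)\)-Lipschitz functional with median zero, and (15) gives
\[
E\exp\{\tfrac12(1-\kappa/8)\Delta^2\}\le C. \tag{20}
\]
For each fixed \(\nu\), the exponential martingale inequality, Lemma 5(b) and Jensen's inequality give
\[
Ee^{\nu\operatorname{Re}M}\le\Big(E\exp\Big\{2\nu^2\int\|m\|^2d\tau\Big\}\Big)^{1/2}\le\big(Ee^{36\nu^2\varepsilon^2\Delta^2}\big)^{1/2}\le C. \tag{21}
\]
Also \(E|M|^2=O(\varepsilon^2)\). Since \(\operatorname{Re}\Psi(Z)\) is odd and \(2\varepsilon\)-Lipschitz,
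\[
Ee^{\nu\mu\operatorname{Re}\Psi(Z)}\le e^{2\nu^2\varepsilon^2\mu^2}. \tag{22}
\]

On \(\|Z\|\le\rho\), Lemmas 4(b) and 5(b) give
\[
|\Phi_\mu(Z)\mathcal E|\le|\gamma|\exp\{C\delta\mu^2+\operatorname{Re}M+\mu\operatorname{Re}\Psi(Z)+\tfrac12(1-\kappa/4)\Delta^2\}.
\]
Define \(\nu\), depending only on \(\kappa\), by \(2/\nu+(1-\kappa/4)/(1-\kappa/8)=1\). Hölder's inequality and (19)–(22) yield
\[
E\big[|\Phi_\mu(Z)\mathcal E|;\ \|Z\|\le\rho\big]\le C|\gamma|e^{C\delta\mu^2}, \tag{23}
\]
\[
E\big[|\Phi_0(Z)\mathcal E|;\ \|Z\|\le\rho,\ \Delta>0\big]\le C|\gamma|n^{-K/\nu}. \tag{24}
\]

To find \(\gamma\), take \(\mu=0\) and let \(\varphi\) be the indicator of \(\|\beta\|\le\rho_0\). On \(\{\Delta=0\}\) the integrand in (16) is \(\gamma e^M\). Moreover \(E|e^M-1|\to0\), by (21) and \(E|M|^2\to0\). With (18), (19) and (24) we obtain \(P(\mathcal A)=\gamma(1+o(1))+o(1)\). Hence \(\gamma\to1\).

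The first assertion now follows from (18) and (23). For the second, let \(\varphi\) be the indicator of \(\{\|\beta\|\le\rho_0,\ \max|x_i\beta|>\delta\}\). Then \(\varphi(Z_1)=0\) on \(\{\Delta=0\}\), so (18) and (24) suffice if \(K\ge b\nu\). ∎

*Proof of Theorem 1.* Given \(a\), choose \(\Pi\) so that its range contains \(a\). Put \(\ell=\sum x_i'\operatorname{sign}e_i\). Let \(\hat\beta\) be a measurable choice of minimizer of \(L\) at which \(R_n(a)\) is attained.

Lemma 6 with \(\mu=\pm(\lambda/\delta)^{1/2}\) gives
\[
P\big(\mathcal A,\ |T|>C(\delta\lambda)^{1/2}\big)\le Ce^{-\lambda}.
\]
The normal variable \(a'\xi\) has the same tail bound. So does \(\sum(x_ia)\{\chi(e_i^*)-\operatorname{sign}e_i^*\}\), by Bernstein's inequality. Indeed, its terms are centred and bounded by \(d_n\), its variance is \(O(\delta)\), and \(d_n\lambda^{1/2}\le\delta\).

These bounds apply equally to each vector of an orthonormal basis of the range of \(\Pi\). Also \(\operatorname{sign}e_i^*=\operatorname{sign}e_i\). By (9) and Lemmas 1 and 6, there is therefore an event \(\mathcal B\subset\mathcal A\), with \(P(\mathcal B^c)\le Ce^{-\lambda}\), on which
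\[
\|\Pi(\tilde\beta-\ell)\|\le C(\delta\lambda)^{1/2},\qquad\max_i|x_i\tilde\beta|\le\delta,\qquad\|\hat\beta\|\le\rho_0 .
\]

On \(\mathcal B\), the functions \(L^*(\beta)\) and \(L(\beta)-\xi'\beta\) differ by a constant near \(\tilde\beta\). By convexity \(\tilde\beta\) minimizes the latter as well. Since \(\hat\beta\) minimizes \(L\), it follows that \(\xi'(\hat\beta-\tilde\beta)\le0\). Writing \(V=\Pi(\hat\beta-\ell)\), we have on \(\mathcal B\)
\[
\xi'V\le C(\delta\lambda)^{1/2}\|\Pi\xi\|+2\rho_0\|\xi-\Pi\xi\|. \tag{25}
\]
The vector \(V\) is independent of \(\xi\). Let \(\mathcal D\) be the event
\[
\xi'V\ge\tfrac12\delta^{1/2}\|V\|,\qquad\|\Pi\xi\|\le4(\delta(q+1))^{1/2},\qquad\|\xi-\Pi\xi\|\le4p^{1/2}/n .
\]
Given \(V\), its probability is at least \(0.3-2/16>1/6\).

By (2), \(\rho_0p^{1/2}/n\le\delta^2\). So on \(\mathcal B\cap\mathcal D\), (25) implies \(\|V\|\le C'(\delta\lambda)^{1/2}\). Consequently
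\[
P\big(\|V\|>C'(\delta\lambda)^{1/2}\big)\le6P(\mathcal B^c)\le6Ce^{-\lambda}.
\]
As \(R_n(a)\le\|V\|\), the theorem follows. ∎

## 4. Dependent Regressors and Lattice Designs

We first give a class of designs that satisfy (3). Let \(z_i=(z_{i1},z_{i2})\). The first block consists of a fixed number \(q\ge0\) of non-random regressors, for example an intercept. We assume that, for fixed constants \(M\) and \(\gamma>0\),
\[
\|z_{i1}\|\le M,\qquad\sum z_{i1}'z_{i1}\ge\gamma nI_q. \tag{26}
\]
The second block is random, independent of the errors, and satisfies the conditional Cramér condition
\[
\big|E\big(e^{\iota z_{i2}t}\mid z_1,\dots,z_{i-1}\big)\big|\le1-\gamma\qquad\text{for }\|t\|\ge1. \tag{27}
\]

For example, let \(z_{i2}=m_i+\sigma\eta_i\), where \(m_i\) is any function of the earlier rows and \(\sigma>0\) is fixed. Suppose \(\eta_i\) is independent of those rows and has i.i.d. coordinates with a fixed density. The characteristic function of a coordinate is at most \(\exp\{-c\min(s^2,1)\}\) in modulus, so (27) holds. This covers vector autoregressions, and also deterministic designs whose entries are perturbed by a small amount of noise.

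**Theorem 2.** *Assume (26), (27) and \(p\log n/n\to0\). Suppose that, with probability 1, \(S_n\le MnI_p\) for all large \(n\) and \(\max_i\|z_i\|^2=o(n/\log n)\). Then almost every realization of the designs is non-lattice and has \(\delta_n\to0\). Hence Theorem 1 and its corollary hold conditionally on the designs.*

*Proof.* For \(t=(t_1,t_2)\) put \(D(t)=(\sum\sin^2(z_it))^{1/2}\). This function is even and subadditive, and \(D(t)\le(Mn)^{1/2}\|t\|\) when \(S_n\le MnI_p\).

If \(\|t_2\|\ge1\), each \(\sin^2(z_it)\) has conditional mean at least \(\gamma/2\). Azuma's inequality gives \(P(D(t)^2<\gamma n/4)\le e^{-cn}\). The set \(\{\|t_2\|\ge1,\ \|t\|\le n^3\}\) has a net of any fixed mesh with \(e^{O(p\log n)}=e^{o(n)}\) points. By the Borel–Cantelli lemma, almost surely \(D(t)\ge cn^{1/2}\) on this whole set for all large \(n\).

We claim that
\[
D(t)^2\ge cn\min(\|t\|^2,1)\qquad\text{if }\|t_1\|\le1/M,\ \|t\|\le n^2. \tag{28}
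\]
By (26), \(D(t_1,0)^2\ge\gamma n\|t_1\|^2/2\). So subadditivity gives (28) when \(\|t_2\|\le c_1\|t_1\|\) and \(c_1\) is small. Otherwise let \(j=\lceil1/\|t_2\|\rceil\). Then \(jt\) lies in the set above, and (28) follows from \(D(t)\ge D(jt)/j\).

Since \(t'S_nt\ge D(t)^2\), (28) implies \(S_n\ge cnI_p\). Hence \(\delta_n\to0\).

Let \(\Pi_n\) project onto the span of the first \(q\) columns of \(S_n^{-1/2}\). For \(\|\theta\|\le n^2\) put \(t=S_n^{-1/2}\theta\). If \(\|t_1\|\le1/M\), then (28) shows that the first term of (3) is at least \(c\min(\|\theta\|^2,n)\). Otherwise \(\|\Pi_n\theta\|^2\ge cn\), and by (2) the second term is at least \(c(np\log n)^{1/2}\). Thus (3) holds with \(N_n=(np\log n)^{1/2}\). ∎

We now show that the leverage hypothesis alone is not enough. Take a one-way layout with \(p\) groups of \(2m\) observations, and add the single row \(z_n=p^{-1}(1,\dots,1)\), so that \(n=2mp+1\).

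**Theorem 3.** *In this design let the errors be standard normal. Suppose that \(m/\log n\to\infty\) and \(p^2/n\to\infty\). Then \(\delta_n\to0\), and the LAD estimate is unique with probability tending to 1. However, for \(a=p^{-1/2}(1,\dots,1)'\), both \(|a'\hat\beta|\) and \(R_n(a)\) tend to infinity in probability.*

*Proof.* Take \(\beta=0\). As \(S_n\ge2mI_p\), we have \(d_n^2\le1/(2m)\), so \(\delta_n\to0\). The vector \(a\) is an eigenvector of \(S_n\) with eigenvalue \(n/p\). Hence \(a'\hat\beta=n^{1/2}z_n\bar\beta\).

Let \(l_j<r_j\) be the two middle order statistics in group \(j\), and let \(\bar l,\bar r\) be their averages over \(j\). The loss of group \(j\) is constant on \([l_j,r_j]\) and has slope at least 2 in modulus outside it. The last observation changes this slope by at most \(1/p\). So \(\bar\beta\) minimizes \(|e_n-z_n\beta|\) over \(\prod_j[l_j,r_j]\). It equals \((r_j)\) if \(e_n>\bar r\), and \((l_j)\) if \(e_n<\bar l\). Since \(Er_j^2=El_j^2=O(1/m)\), one of these cases occurs with probability tending to 1.

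By symmetry, and because the normal density is less than \(1/2\),
\[
Er_j=-El_j=\tfrac12E(r_j-l_j)\ge E\{F(r_j)-F(l_j)\}=\frac1{2m+1}.
\]
Thus \(n^{1/2}\bar r\) and \(-n^{1/2}\bar l\) have bounded variances, while their means are at least \(n^{1/2}/(2m+1)\to\infty\). So \(|a'\hat\beta|\to\infty\) in probability. The linear term in \(R_n(a)\) has variance 1, which gives the last assertion. ∎

## References

Arcones, M.A.: The Bahadur–Kiefer representation of \(L_p\) regression estimators. Econometric Theory **12**, 257–283 (1996)

Babu, G.J.: Strong representations for LAD estimators in linear models. Probab. Theory Relat. Fields **83**, 547–558 (1989)

Bahadur, R.R.: A note on quantiles in large samples. Ann. Math. Stat. **37**, 577–580 (1966)

Belloni, A., Chernozhukov, V., Chetverikov, D., Fernández-Val, I.: Conditional quantile processes based on series or many regressors. J. Econometrics **213**, 4–29 (2019)

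Bismut, J.-M.: Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. Z. Wahrscheinlichkeitstheor. Verw. Geb. **56**, 469–505 (1981)

Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. **30**, 207–216 (1975)

Boué, M., Dupuis, P.: A variational representation for certain functionals of Brownian motion. Ann. Probab. **26**, 1641–1659 (1998)

Chaudhuri, K., Monteleoni, C., Sarwate, A.D.: Differentially private empirical risk minimization. J. Mach. Learn. Res. **12**, 1069–1109 (2011)

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA **110**, 14557–14562 (2013)

He, X., Pan, X., Tan, K.M., Zhou, W.-X.: Smoothed quantile regression with large-scale inference. J. Econometrics **232**, 367–388 (2023)

He, X., Shao, Q.-M.: A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. Ann. Stat. **24**, 2608–2630 (1996)

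He, X., Shao, Q.-M.: On parameters of increasing dimensions. J. Multivariate Anal. **73**, 120–135 (2000)

Huber, P.J.: Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Stat. **1**, 799–821 (1973)

Huber, P.J.: Robust statistics. New York: Wiley 1981

Katsevich, A., Katsevich, A.: High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151 (2026)

Kiefer, J.: On Bahadur's representation of sample quantiles. Ann. Math. Stat. **38**, 1323–1342 (1967)

Koenker, R., Bassett, G.: Regression quantiles. Econometrica **46**, 33–50 (1978)

Ledoux, M.: The concentration of measure phenomenon. Providence: American Mathematical Society 2001

Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991

Lei, L., Bickel, P.J., El Karoui, N.: Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Relat. Fields **172**, 983–1079 (2018)

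Mammen, E.: Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Ann. Stat. **17**, 382–400 (1989)

Pan, X., Zhou, W.-X.: Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. Inf. Inference **10**, 813–861 (2021)

Parisi, G.: On complex probabilities. Phys. Lett. B **131**, 393–395 (1983)

Portnoy, S.: Asymptotic behavior of M estimators of \(p\) regression parameters when \(p^2/n\) is large; II. Normal approximation. Ann. Stat. **13**, 1403–1417 (1985)

Portnoy, S.: Nearly root-\(n\) approximation for regression quantile processes. Ann. Stat. **40**, 1714–1736 (2012)

Sjöstrand, J., Wang, W.-M.: Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions. Ann. Sci. Éc. Norm. Supér. **32**, 347–414 (1999)

Welsh, A.H.: On M-processes and M-estimation. Ann. Stat. **17**, 337–361 (1989)
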